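# LIMITS OF THE LASSO IN BEST-ARM IDENTIFICATION WITH HIGH-DIMENSIONAL FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given finitely many systems whose mean payoffs are linear in known features, a well-tuned LASSO can make the probability of false selection decay faster than least squares does. We study how far this improvement can go when the noise is standard normal and the parameter has at most $s$ nonzero entries. For static sampling and $s\ge2$, we determine, within a factor $1+2/s$, the worst-case fraction of the information-theoretic decay rate that the best-tuned LASSO retains. This fraction is about $1/s$ for orthonormal features. It is zero once the restricted condition number reaches $(\sqrt{s+1}+1)/(\sqrt{s+1}-1)$. Convexity is not the cause. A fraction $A$ of the sample-mean rate plus a fraction $B$ of the information-theoretic rate can be guaranteed for all features if and only if $A+2\sqrt B\le1$. One convex penalty, which may be costly to compute, traces this boundary as its regularization parameter runs from zero to infinity.

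## 1 INTRODUCTION

We consider a decision maker who spends a fixed sampling budget on several stochastic systems (or arms) and then selects the one that appears to have the highest mean. The probability of a false selection typically vanishes exponentially in the budget, and its decay rate is a standard measure of performance (Glynn and Juneja 2004).

When the systems are described by more features than there are systems, least squares generally reproduces the sample means, and the features are wasted. Ahn, Shin, and Zheng (2024) propose using the LASSO (Tibshirani 1996) instead. They characterize its decay rate, exhibit instances in which a nonvanishing regularization parameter raises that rate, and give a tuning guideline and a dynamic sampling policy. They leave performance guarantees and the comparison with other penalties for future work.

Improving on least squares, however, does not tell us how much of the available improvement has been captured. If the parameter is sparse, the natural benchmark is set by the distance to the nearest sparse model with a different best system. We ask what fraction of this benchmark can be reached by better tuning, by a better penalty, or by any policy at all.

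We make three contributions, all for standard normal noise.

First, we determine the worst-case efficiency of the LASSO under static sampling, within a factor $1+2/s$, for every sparsity level $s\ge2$ and every restricted condition number (Theorem 1). The impossibility part covers every way of choosing the regularization parameter, even with knowledge of the data and the true parameter. The matching rule needs only $s$. A three-system example shows that adaptive sampling does not prevent an unbounded loss (Proposition 1).

Second, we find exactly which nonnegative combinations of the sample-mean rate and the benchmark can be guaranteed for all features (Theorem 2). A fixed convex penalty attains the boundary for known $s$, and the converse holds for adaptive policies.

Third, on a bounded parameter set, we show that the final decision of any policy can be replaced by convex regularized least squares with an arbitrarily small loss in rate (Theorem 3). Here the penalty depends on the policy and on the realized allocation.

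In the best-arm identification literature, the closest other work is Yavas and Tan (2024). They combine a thresholded LASSO with optimal design, assume a known minimum signal strength, and obtain a nearly minimax exponent. Our comparisons are made instance by instance and need no minimum signal. Degenne (2023) and Goldberger (2026) show that adaptive policies cannot always match the best static allocation. That obstruction concerns the allocation, whereas ours concerns the estimator.

In regression, the LASSO is minimax rate-optimal for well-conditioned designs (Bellec et al. 2018). Its shrinkage bias nevertheless limits its prediction accuracy (Bellec 2018; Liu 2026), and convex penalties in general can be suboptimal for estimation (Celentano and Montanari 2022). These results do not concern selection. Our critical condition number corresponds to the restricted isometry constant $1/\sqrt{s+1}$, which Mo (2015) proved to be sharp for orthogonal matching pursuit. Lemma 2 is a quantitative form of his correlation inequality, and at the critical value our Gram matrix is a multiple of his. We also use the primal-dual witness method (Wainwright 2009). The penalty in Theorem 2 is a squared atomic norm (Chandrasekaran et al. 2012). For orthonormal features it is the squared $k$-support norm of Argyriou et al. (2012).

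Section 2 formulates the problem, and Section 3 gives the three-system example. Section 4 presents the main results, and Section 5 concludes. The proofs are in the appendix.

## 2 PROBLEM FORMULATION

Let $\Delta^\circ$ be the set of probability vectors in $\mathbb R^K$ with positive entries. For $\alpha\in\Delta^\circ$, write $\langle u,v\rangle_\alpha=\sum_k\alpha_ku_kv_k$, with norm $\|\cdot\|_\alpha$ and distance $\operatorname{dist}_\alpha$. We omit the subscript when it is clear. A vector is $s$-sparse if it has at most $s$ nonzero entries. The all-ones vector is $\mathbf 1$, and $x_+=\max\{x,0\}$ is applied entrywise.

### 2.1 Model Preliminaries

System $k\in\{1,\dots,K\}$ has a known feature vector $\mathbf x_k\in\mathbb R^d$. Each sample from it equals $\mathbf x_k^\top\theta_0$ plus independent $N(0,1)$ noise. With $\mathbf X=(\mathbf x_1,\dots,\mathbf x_K)$, the mean vector is $\mu=\mathbf X^\top\theta_0$. We assume it has a unique largest entry, indexed by $k^*$. The $j$-th column $f_j\in\mathbb R^K$ of $\mathbf X^\top$ lists the values of feature $j$. Except in Theorem 3, $\mu$ belongs to the closed cone
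$$M=\{\mathbf X^\top\theta:\theta\text{ is }s\text{-sparse}\}.$$

For each budget $T\ge K$, a *policy* takes $T$ samples in a non-anticipating way, at least one from each system, and then makes a selection. Let $\alpha_T$ be the vector of sampling ratios and $\bar y$ the vector of sample means. Sampling is *static* if $\alpha_T$ is a fixed $\alpha\in\Delta^\circ$; as usual, we ignore rounding. The decay rate of a policy is
$$\gamma(\mu)=\liminf_{T\to\infty}-\frac1T\log\mathsf P_\mu(k^*\text{ is not selected}).$$

### 2.2 Regularized Estimation

Up to an additive constant, the least-squares loss is $\frac12\|\bar y-\mathbf X^\top\theta\|_{\alpha_T}^2$. The LASSO fit is therefore $\hat y(\lambda)=\mathbf X^\top\hat\theta(\lambda)$, where
$$\hat\theta(\lambda)\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\Big\{\tfrac12\|\bar y-\mathbf X^\top\theta\|_{\alpha_T}^2+\lambda\|\theta\|_1\Big\}.\tag{1}$$
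The fit is unique and continuous in $\lambda\ge0$. A vector $\theta$ solves (1) if and only if, for every $j$,
$$|\langle f_j,\bar y-\mathbf X^\top\theta\rangle|\le\lambda,\qquad \langle f_j,\bar y-\mathbf X^\top\theta\rangle=\lambda\operatorname{sign}(\theta_j)\ \text{ if }\theta_j\neq0.\tag{2}$$

The system with the largest fitted value is selected. As in Ahn et al. (2024), ties count as errors, so selection fails when the fit lies in
$$Y_{\rm FS}=\{y\in\mathbb R^K:y_{k^*}\le y_k\text{ for some }k\ne k^*\}.$$
The complement of $Y_{\rm FS}$ is convex and invariant under positive scaling. A *tuning rule* is any choice of $\lambda\ge0$. It may depend on $T$, on the data, and even on $\theta_0$.

### 2.3 Main Problem

For a fixed allocation $\alpha$, we use two benchmarks:
$$\gamma_{\rm LS}(\mu)=\tfrac12\operatorname{dist}_\alpha(\mu,Y_{\rm FS})^2,\qquad \gamma^*(\mu)=\tfrac12\operatorname{dist}_\alpha(\mu,M\cap Y_{\rm FS})^2 .$$
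The first is the rate of selecting the largest sample mean, which is what least squares does when $\mathbf X$ has rank $K$. We call the second the *information-theoretic rate* (see Remark 1), and we call $\gamma/\gamma^*$ the *efficiency* of a policy. Our aim is to find the efficiency that can be guaranteed.

We need the following standard change-of-measure bounds (cf. Kaufmann et al. 2016).

**Lemma 1** *Let $\mu,\mu'\in\mathbb R^K$. Set $\delta=\|\mu-\mu'\|_\alpha$ for static sampling with allocation $\alpha$, and $\delta=\|\mu-\mu'\|_\infty$ for arbitrary sampling. Suppose observable events $E_T$ satisfy $\mathsf P_\mu(E_T)\le e^{-Tr^2/2+o(T)}$ with $r>0$.*

*(a) If $\liminf_T\mathsf P_{\mu'}(E_T)>0$, then $r\le\delta$.*

*(b) If $\mathsf P_{\mu'}(E_T^c)\le e^{-Tr'^2/2+o(T)}$ with $r'>0$, then $r+r'\le\delta$.*

Under static sampling, $T\|\bar y-\mu\|^2$ has a $\chi^2_K$ distribution. This fact and Lemma 1(a) give, respectively,
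$$\text{selection is correct whenever }\|\bar y-\mu\|<r\ \Longrightarrow\ \gamma(\mu)\ge r^2/2,\tag{3}$$
$$\text{selection fails whenever }\bar y\text{ lies in an open set }U\ \Longrightarrow\ \gamma(\mu)\le\tfrac12\operatorname{dist}(\mu,U)^2.\tag{4}$$

**Remark 1** Suppose each feature takes $K$ distinct values. Adding a small multiple of one feature turns any point of $M\cap Y_{\rm FS}$ into a point of $M$ with a unique best system other than $k^*$. By Lemma 1(a), every policy that uses allocation $\alpha$ and is consistent on $M$ then has $\gamma\le\gamma^*$. Our theorems do not use this assumption.

## 3 IMPACT OF THE PENALTY

We begin with an instance in which sparsity is very informative but the LASSO gains nothing from it. Take $K=d=3$ and $s=2$. For $0<\varepsilon\le1/2$, let $c=\sqrt{19-(1+\varepsilon)^2}$ and
$$f_1=(1+\varepsilon,\,1,\,c),\quad f_2=(1+\varepsilon,\,1,\,-c),\quad f_3=(2,\,4,\,0),\quad\theta_0=(\tfrac12,\tfrac12,0).$$
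The features are linearly independent and have equal Euclidean norms, and $\mu=(1+\varepsilon,1,0)$.

**Proposition 1** *In this instance, $\gamma^*(\mu)\ge1/96$ under equal allocation. The LASSO has $\gamma(\mu)\le\varepsilon^2/8$ for every adaptive sampling rule and every tuning rule.*

The proof shows that the LASSO fails, for every allocation and every $\lambda$, whenever the sample means are positive and $\bar y_1\le\bar y_2$. Under equal allocation, (4) then gives $\gamma\le\varepsilon^2/12=\gamma_{\rm LS}$, so no positive $\lambda$ improves on $\lambda=0$. By contrast, the penalty in Section 4.2 has a rate bounded away from zero as $\varepsilon\downarrow0$. No refinement of the tuning or sampling rules of Ahn et al. (2024) can close this gap.

The features here are strongly correlated. We next quantify how much correlation the LASSO can tolerate.

## 4 MAIN RESULTS

### 4.1 Worst-Case Efficiency of the LASSO

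Let $d\ge s+1$. The *restricted condition number* of $(\mathbf X,\alpha)$ is the largest condition number among the $(s+1)\times(s+1)$ principal submatrices of $\sum_k\alpha_k\mathbf x_k\mathbf x_k^\top$. For $\kappa\ge1$, define
$$q=q(s,\kappa)=\frac{\big(\kappa+1-(\kappa-1)\sqrt{s+1}\big)_+}{2\sqrt{\kappa s}},\qquad \kappa_s=\frac{\sqrt{s+1}+1}{\sqrt{s+1}-1}.$$
Thus $q$ decreases from $1/\sqrt s$ at $\kappa=1$ to zero at $\kappa=\kappa_s$. The next lemma controls how strongly an irrelevant feature can correlate with a residual.

**Lemma 2** *Suppose the restricted condition number is at most $\kappa<\kappa_s$. Let $S$ be a set of $s$ features, and let $P$ be the orthogonal projection onto their span. For every $p$ in this span and every $j\notin S$,*
$$|\langle f_j,p\rangle|+q\,\|f_j-Pf_j\|\,\|p\|\le\Big(\frac1s\sum_{i\in S}\langle f_i,p\rangle^2\Big)^{1/2}.$$

The lemma leads to a simple tuning rule, which regularizes just enough to reach the known sparsity level:
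$$\hat\lambda=\inf\{\lambda>0:\text{ problem (1) has an }s\text{-sparse solution}\}.\tag{5}$$

**Theorem 1** *Let $s\ge2$ and $\kappa\ge1$.*

*(a) For every $\varepsilon>0$, there is an instance with $K=d=s+1$, an $s$-sparse $\theta_0$, equal allocation, and restricted condition number at most $\kappa$, on which the LASSO satisfies*
$$\gamma(\mu)\le\Big(\frac{q^2}{1-1/s+q^2}+\varepsilon\Big)\gamma^*(\mu)$$
*for every tuning rule. If $\kappa>1$, such instances also exist for all large $K$ with $d\ge e^{cK}$, where $c>0$ does not depend on $K$.*

*(b) For every $\mathbf X$ and static allocation with restricted condition number at most $\kappa$, and every $s$-sparse $\theta_0$, the LASSO tuned by (5) satisfies*
$$\gamma(\mu)\ge\frac{q^2}{1+2q^2}\,\gamma^*(\mu).$$

The two constants differ by a factor of at most $1+2/s$, since
$$(1+2/s)(1-1/s+q^2)-(1+2q^2)=(1-2/s)(1/s-q^2)\ge0 .$$
Hence, in the worst case, knowing $\theta_0$ improves on rule (5) by at most that factor.

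For orthonormal features, the worst-case efficiency lies between $1/(s+2)$ and $1/s$. It is positive if and only if $\kappa<\kappa_s=1+2/\sqrt s+O(1/s)$. For $s=100$, a condition number of $1.23$ already allows the LASSO to need arbitrarily many times the budget of the estimator in Section 4.2, as the target error probability tends to zero.

**Geometric Insights.** In the instance of part (a), noise of size $z$ outside the true span activates an irrelevant feature. Removing that feature requires $\lambda\ge z/(q\sqrt s)$. Such a $\lambda$ shrinks all $s$ true coefficients, which moves the fit by at least $z/q$. We arrange for both the irrelevant feature and the shrinkage to favor the runner-up. Every $\lambda$ then fails on the same data.

**Remark 2** When $\kappa=1$, the features in part (a) are orthonormal, and an additional ridge penalty only rescales the fit. The bound $1/s+\varepsilon$ therefore also applies to ridge regression and the elastic net, however they are tuned.

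### 4.2 Choice of the Penalty

**An Optimal Trade-Off.** The $\ell_1$ penalty changes the direction of a sparse mean vector and can therefore reorder the systems. Shrinking only its length would be harmless. This motivates the following norm on the range of $\mathbf X^\top$:
$$N(y)=\min\Big\{\sum_i\|m_i\|_\alpha:\ y=\sum_im_i,\ m_i\in M\Big\}.$$
Its unit ball is the convex hull of the unit vectors in $M$. We select according to the fit $\mathbf X^\top\hat\theta$, where
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\Big\{\tfrac12\|\bar y-\mathbf X^\top\theta\|_\alpha^2+\tfrac\lambda2N(\mathbf X^\top\theta)^2\Big\}.\tag{6}$$

**Theorem 2** *(a) For every $\mathbf X$, $s\ge1$, static allocation $\alpha$, $\lambda>0$, and $s$-sparse $\theta_0$, the estimator (6) satisfies*
$$\gamma(\mu)\ge(1-b)\,\gamma_{\rm LS}(\mu)+\frac{b^2}{4}\,\gamma^*(\mu),\qquad b=\frac{\lambda}{1+\lambda}.$$
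*The same bound holds with $b=0$ for the sample means, and with $b=1$ for a nearest point of $M$ to $\bar y$.*

*(b) Let $A,B\ge0$ satisfy $A+2\sqrt B>1$. There are features with $K=d=2$ and $s=1$ for which no policy, adaptive or not, has $\gamma\ge A\gamma_{\rm LS}+B\gamma^*$ at every instance in $M$. Here the benchmarks are computed under equal allocation. For policies that use equal allocation, such features exist for every $s$.*

The pairs $(A,B)=(1-b,b^2/4)$ are exactly the nonnegative solutions of $A+2\sqrt B=1$. Hence, as a guarantee over all features, neither coefficient in part (a) can be raised without lowering the other.

Part (a) needs no condition on the features, and every $\lambda>0$ gives a positive rate at every sparse instance. The regularization parameter determines how much of the sample-mean rate is exchanged for a share of the information-theoretic rate. For example, $\lambda=1$ guarantees $\gamma_{\rm LS}/2+\gamma^*/16$.

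**Dynamic Sampling.** It remains to ask whether selecting by convex regularized regression is itself a restriction. In terms of decay rates it is not, even under adaptive sampling.

**Theorem 3** *Let $\Theta\subset\mathbb R^d$ be bounded, consider any policy with rates $\gamma(\cdot)$, and let $\varepsilon>0$. There are convex penalties $R_\alpha:\mathbb R^d\to(-\infty,\infty]$, indexed by $\alpha\in\Delta^\circ$ and independent of $T$ and $\theta_0$, with the following property. Sample as the given policy does, and select according to a minimizer of*
$$\tfrac12\|\bar y-\mathbf X^\top\theta\|_{\alpha_T}^2+R_{\alpha_T}(\theta).$$
*The resulting rate is at least $\min\{\gamma(\mu),1/\varepsilon\}-\varepsilon$ at every $\mu\in\mathbf X^\top\Theta$ with a unique best system.*

The proof follows the complete-class idea of comparing a procedure with a Bayes rule (Wald 1950), here with prior weights $e^{T\gamma(\mu)}$. Because selection ignores the scale of the fit, strong shrinkage lets a convex program imitate that rule.

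## 5 CONCLUDING REMARKS

Under Gaussian noise and static sampling, the best-tuned LASSO retains in the worst case about $1/s$ of the information-theoretic rate for orthonormal features. It retains no fixed fraction once the restricted condition number reaches $\kappa_s$. A different convex penalty retains almost one quarter for all features, and no larger fraction can be guaranteed.

Several questions remain. Theorem 1 leaves a factor $1+2/s$. The norm in (6) involves all supports of size $s$, and we give no efficient algorithm for it with general features. Theorem 3 reproduces the rates of a given policy but does not identify an optimal sampling rule. Finally, the constants for non-Gaussian noise are open.

## A PROOFS

### A.1 Proof of Lemma 1

Under static sampling, the log-likelihood ratio is normal with variance $T\delta^2$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
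$$\Phi^{-1}(\mathsf P_{\mu'}(E_T))-\Phi^{-1}(\mathsf P_\mu(E_T))\le\delta\sqrt T.\tag{7}$$

For arbitrary sampling we may assume $\delta>0$. Let $Z_1,\dots,Z_T$ be i.i.d., with law $N(0,1)$ under $\mu$ and $N(\delta,1)$ under $\mu'$. Put $c_k=(\mu_k'-\mu_k)/\delta$. A sample from system $k$ in stage $t$ can be generated as $\mu_k+c_kZ_t+\sqrt{1-c_k^2}\,W_t$, where the $W_t$ are independent standard normals. Thus $E_T$ is a randomized test based on the $Z_t$, and (7) holds again.

Both claims follow from (7) and $\Phi^{-1}(p)\sim-\sqrt{2\log(1/p)}$ as $p\downarrow0$. ∎

### A.2 Proof of Proposition 1

Note that $c>4$. Let $m=\mathbf X^\top\theta$, where $\theta$ is 2-sparse and $\|m-\mu\|_\infty<1/4$. Put $t=\theta_1+\theta_2$. Then $(1+2\varepsilon)t=2m_1-m_2>1/4+2\varepsilon$, so $t>1/4$. If $\theta_1\theta_2=0$, then $|m_3|=ct>1$, which is impossible. Hence $\theta_3=0$, so $m_1>m_2$, and clearly $m_1>m_3$. Thus $m\notin Y_{\rm FS}$, and $\gamma^*\ge\frac12\cdot\frac13\cdot\frac1{16}=\frac1{96}$.

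Now take any $\alpha\in\Delta^\circ$, any $\lambda\ge0$, and any $\bar y$ with positive entries. Let $\theta$ solve (1), with fit $n$. Put $t=\theta_1+\theta_2$ and $\rho_k=\alpha_k(\bar y_k-n_k)$. Suppose system 1 is selected. Then $n_1-n_2=\varepsilon t-2\theta_3>0$, so $n_1<(1+2\varepsilon)t$.

If $t\le0$, then $\theta_3<0$ and $n_2<n_1<0$. This gives $f_3^\top\rho>0$, contradicting (2). Hence $t>0$.

Next, $c(\theta_1-\theta_2)=n_3<n_1<ct$ gives $\theta_2>0$. By (2), $f_2^\top\rho=\lambda\ge f_1^\top\rho$, so $\rho_3\le0$. Thus $n_3\ge\bar y_3>0$, and $\theta_1>\theta_2>0$. Averaging (2) over the first two features and applying it to the third yields
$$(1+\varepsilon)\rho_1+\rho_2=\lambda,\qquad2\rho_1+4\rho_2\le\lambda.$$
Therefore $(2+4\varepsilon)\rho_1\ge3\lambda\ge0$ and $(2+4\varepsilon)\rho_2\le(\varepsilon-1)\lambda\le0$. It follows that $\bar y_1\ge n_1>n_2\ge\bar y_2$.

The LASSO thus fails on $E_T=\{0<\bar y_1\le\bar y_2,\ \bar y_3>0\}$. For small $\eta>0$, let
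$$\mu'=(1+\varepsilon/2-\eta,\ 1+\varepsilon/2+\eta,\ \eta).$$
Draw an infinite sequence of samples for each system in advance. Under $\mu'$, all running means stay within $\eta$ of their expectations with probability at least $\prod_{i\ge1}(1-2\Phi(-\eta\sqrt i))^3>0$. This follows from the inequality of Šidák (1967), which states that $\mathsf P(|G_i|<a_i\text{ for all }i)\ge\prod_i\mathsf P(|G_i|<a_i)$ for centered jointly normal $G_i$. On that event, $E_T$ holds for every $T$ and every sampling rule. Lemma 1(a) gives $\gamma\le(\varepsilon/2+\eta)^2/2$. Let $\eta\downarrow0$. ∎

### A.3 Proof of Lemma 2

Put $\ell=\frac12\log\kappa$. For $\kappa<\kappa_s$, the definition of $q$ reads $q=\sinh(\operatorname{arsinh}(s^{-1/2})-\ell)$. Hence
$$q\cosh\ell+\sqrt{1+q^2}\,\sinh\ell=s^{-1/2}.\tag{8}$$

We may assume $\|p\|=1$. Set
$$h=\Big(\sum_{i\in S}\langle f_i,p\rangle^2\Big)^{1/2},\qquad c=\langle f_j,p\rangle,\qquad t=\|f_j-Pf_j\|>0.$$
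Consider the map $x\mapsto(\langle f_i,x\rangle)_{i\in S\cup\{j\}}$ on the span of these $s+1$ features. Its squared singular values are the eigenvalues of their Gram matrix, so the ratio of its extreme singular values is at most $e^\ell$.

The same holds for its restriction to the plane with orthonormal basis $p$ and $(f_j-Pf_j)/t$. The two singular values of the restriction have product $ht$, and their squares sum to $h^2+c^2+t^2$. Therefore $h^2+c^2+t^2\le2ht\cosh\ell$, that is,
$$c^2+(t-h\cosh\ell)^2\le h^2\sinh^2\ell.$$
The Cauchy–Schwarz inequality and (8) give $|c|+qt\le h/\sqrt s$. ∎

### A.4 Proof of Theorem 1(a)

The class of instances grows with $\kappa$, and $q$ is continuous. If $\kappa\ge\kappa_s$, we may therefore replace it by a value slightly below $\kappa_s$. So assume $q>0$. We work first in Euclidean $\mathbb R^{s+1}$, writing vectors as $(u,z)$ with $u\in\mathbb R^s$, and introduce the systems in Step 4.

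*Step 1: the features.* With $\ell=\frac12\log\kappa$, put
$$w=\frac{\sinh\ell}{\sqrt{1+q^2}},\qquad\tau=\cosh\ell+qw,\qquad g=q\sqrt s.$$
By (8) and direct calculation,
$$w\sqrt s+\tau g=1,\qquad1+w^2+\tau^2=2\tau\cosh\ell.\tag{9}$$
Let $f_1,\dots,f_s$ be the first $s$ coordinate vectors, and let $f_{s+1}=(w\mathbf 1/\sqrt s,\tau)$. The singular values of this feature matrix are $1$ and those of $\begin{pmatrix}1&w\\0&\tau\end{pmatrix}$. By (9), the latter two have ratio $e^\ell$. They bracket $1$, strictly if $\kappa>1$. Hence the Gram matrix has condition number $\kappa$, and all singular values are at least $e^{-\ell}$.

*Step 2: the parameter.* Choose a unit vector $a\in\mathbb R^s$ with $a_1=\dots=a_{s-1}>-a_s>0$. Put $\nu=a^\top\mathbf 1>0$, and note that $\nu\to\sqrt{s-1}$ as $a_s\uparrow0$. Fix
$$0<\eta<g/\nu,\qquad0<D<\min\{\nu,\ \tfrac12,\ e^{-\ell},\ (1+1/g+w/\tau)^{-1}\}.$$
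Let $\beta=(1,\dots,1,\,1+(\nu-D)/|a_s|)$, so that $a^\top\beta=D$. Set $\theta_0=(\beta,0)$, whose mean vector is $\mu=(\beta,0)$. The advantage of system 1 over system 2 will be a positive multiple of
$$h(u,z)=\eta\,a^\top u-z .$$

*Step 3: data on which every $\lambda$ fails.* Consider the open set
$$U=\{(u,z):\ \|(u,z)-\mu\|<D,\ \ z>0,\ \ g\,a^\top u<\nu z\}.$$
Fix data $(u,z)\in U$ and put $\lambda_0=z/g$. We claim that $h(\hat y(\lambda))\le0$ for all $\lambda\ge0$.

For $0\le\lambda\le\lambda_0$, take
$$\theta_{s+1}=\frac{z-g\lambda}{\tau}\ge0,\qquad\theta_j=u_j-\lambda-\frac{w\,\theta_{s+1}}{\sqrt s}\quad(j\le s).$$
For $j\le s$, we have $\theta_j>1-D(1+1/g+w/\tau)>0$. The residual is $\lambda(\mathbf 1,g)$, and by (9) its inner product with every feature is $\lambda$. So (2) holds, and $\hat y(\lambda)=(u-\lambda\mathbf 1,\,z-g\lambda)$. On this interval, $h(\hat y(\lambda))$ is affine in $\lambda$. Its endpoint values $\eta a^\top u-z$ and $\eta(a^\top u-\nu z/g)$ are both negative.

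For $\lambda\ge\lambda_0$, take $\theta=((u-\lambda\mathbf 1)_+,0)$. Condition (2) holds for $j\le s$. The inner product of the residual with $f_{s+1}$ lies between $0$ and $w\sqrt s\lambda+\tau g\lambda_0\le\lambda$, so it also holds for $j=s+1$. Thus
$$h(\hat y(\lambda))=\eta\,a^\top(u-\lambda\mathbf 1)_+ .$$
This is negative at $\lambda_0$. While $\lambda<\max_{j<s}u_j$, its slope is at most $\eta(-a_1+|a_s|)<0$. Afterwards it equals $\eta a_s(u_s-\lambda)_+\le0$. This proves the claim.

The closure of $U$ contains $\mu+\frac{Dg}{g^2+\nu^2}(-ga,\nu)$. Consequently,
$$\operatorname{dist}(\mu,U)^2\le\frac{D^2g^2}{g^2+\nu^2}=\frac{D^2q^2}{q^2+\nu^2/s}.\tag{10}$$

*Step 4: the systems.* Let $K=s+1$, with equal allocation. Let $v$ be the unit vector along $(\eta a,-1)$. Write $\mu=c_1v+c_2v'$, where $v'\perp v$ is a unit vector and $c_1,c_2>0$. Map all vectors into $(\mathbb R^K,\|\cdot\|_\alpha)$ by a linear isometry with
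$$v\mapsto\sqrt{K/2}\,(1,-1,0,\dots,0),\qquad v'\mapsto\sqrt{K/2}\,(1,1,0,\dots,0).$$
This preserves the Gram matrix and problem (1), and it makes $y_1-y_2$ a positive multiple of $h$. The mean vector becomes $\sqrt{K/2}\,(c_1+c_2,\,c_2-c_1,\,0,\dots,0)$, so system 1 is best. By Step 3, every tuning rule fails on the image of $U$.

We next show that $\gamma^*\ge D^2/2$. Let $\theta$ be $s$-sparse with $\|\mathbf X^\top\theta-\mu\|<D$.

- If $\theta_j=0$ for some $j\le s$, this distance is at least $e^{-\ell}>D$. Hence $\theta=(\beta',0)$ with $\|\beta'-\beta\|_2<D$.
- It follows that $a^\top\beta'>0$, so system 1 beats system 2 under $\theta$.
- For $k\ge3$, the distance from $\mu$ to $\{y_1\le y_k\}$ is $(c_1+c_2)/2\ge\|\mu\|/2>D$. So system 1 also beats system $k$.

Thus $\mathbf X^\top\theta\notin Y_{\rm FS}$, as required. By (4) and (10), $\gamma/\gamma^*\le q^2/(q^2+\nu^2/s)$. Taking $|a_s|$ small gives the stated bound.

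*Step 5: high dimension.* Let $\kappa>1$ and let $K$ be large. Use the isometry of Step 4 into the first $s+1$ coordinates of $\mathbb R^K$. Add $\lceil e^{cK}\rceil$ unit-norm features supported on the remaining coordinates, with independent random signs of equal magnitude.

By Hoeffding's inequality and a union bound, their pairwise inner products can be made smaller in absolute value than any prescribed positive constant, provided $c$ is small. By Gershgorin's theorem, the Gram eigenvalues of any $s+1$ new features then lie between the extreme Gram eigenvalues of the original ones, which strictly bracket $1$. The two groups of features are orthogonal, so the restricted condition number remains $\kappa$.

Problem (1) separates across the two groups, so the fitted values of systems 1 and 2 are as before. The proof that $\gamma^*\ge D^2/2$ is also unchanged, because using a new feature requires dropping one of the first $s$. ∎

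### A.5 Proof of Theorem 1(b)

Assume $q>0$, since otherwise there is nothing to prove. Put $D=\sqrt{2\gamma^*}$ and $e=\bar y-\mu$. By (3), it suffices to show that selection is correct whenever
$$\sqrt{2+q^{-2}}\;\|e\|<D.\tag{11}$$
Let $S$ be a set of $s$ features containing the support of $\theta_0$. Let $P$ be the projection onto their span, and put $e_\perp=e-Pe$. Since $0\in M\cap Y_{\rm FS}$, we have $\|\mu\|\ge D$. Hence (11) and the Cauchy–Schwarz inequality give
$$\|P\bar y\|\ge D-\|Pe\|>\|e_\perp\|/q.$$
Fix $t$ with $\|e_\perp\|/q<t<\|P\bar y\|$.

*A sparse point on the path.* Solve (1) using only the features in $S$. The residual is $p(\lambda)+e_\perp$, where $p(\lambda)$ lies in their span and moves continuously from $0$ to $P\bar y$ as $\lambda$ increases. Choose $\lambda_1>0$ so that $p=p(\lambda_1)$ has norm $t$. By (2), $|\langle f_i,p\rangle|\le\lambda_1$ for $i\in S$. For $j\notin S$, Lemma 2 gives
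$$|\langle f_j,p+e_\perp\rangle|\le|\langle f_j,p\rangle|+q\|f_j-Pf_j\|\,\|p\|\le\lambda_1.$$
So the restricted solution solves the full problem at $\lambda_1$, with residual $\rho_1=p+e_\perp$. In particular, $\hat\lambda\le\lambda_1$.

*Comparison with the selected point.* Let $\hat\rho=\bar y-\hat y(\hat\lambda)$. The $\ell_1$ norm of a LASSO solution is nonincreasing in $\lambda>0$. If $\hat\lambda>0$, then (2) gives
$$\langle\hat\rho,\hat y(\lambda_1)\rangle\le\hat\lambda\|\hat\theta(\lambda_1)\|_1\le\hat\lambda\|\hat\theta(\hat\lambda)\|_1=\langle\hat\rho,\hat y(\hat\lambda)\rangle.$$
If $\hat\lambda=0$, both inner products vanish. In either case $\langle\hat\rho,\hat\rho-\rho_1\rangle\le0$, so $\hat\rho$ lies in the ball with diameter $[0,\rho_1]$. The point $e_\perp$ lies in the same ball because $e_\perp\perp p$. Therefore $\|e_\perp-\hat\rho\|\le\|\rho_1\|$, and
$$\|\hat y(\hat\lambda)-\mu\|=\|e-\hat\rho\|\le\|Pe\|+\sqrt{t^2+\|e_\perp\|^2}.$$
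Letting $t\downarrow\|e_\perp\|/q$ yields
$$\|\hat y(\hat\lambda)-\mu\|\le\|Pe\|+\sqrt{1+q^{-2}}\,\|e_\perp\|\le\sqrt{2+q^{-2}}\,\|e\|<D.$$
The fit is continuous in $\lambda$ and $M$ is closed, so $\hat y(\hat\lambda)\in M$. By the definition of $D$, it does not lie in $Y_{\rm FS}$. ∎

### A.6 Proof of Theorem 2

*Part (a).* Let $\hat y$ be the fit from (6), and put
$$n=\frac{\hat y}{1-b},\qquad w=\frac{\bar y-\hat y}{b},\qquad t=N(n).$$
Then $\bar y=(1-b)n+bw$. Optimality says that $\langle(\bar y-\hat y)/\lambda,\cdot\rangle$ is a subgradient of $N^2/2$ at $\hat y$. After multiplying by $1+\lambda$, this reads
$$\max\{\langle w,m\rangle:m\in M,\ \|m\|=1\}=t,\qquad\langle w,n\rangle=t^2.\tag{12}$$

Write $n=\sum_ip_im_i$ as a convex combination, with positive weights, of points $m_i\in M$ of norm $t$. By (12), $\langle w,m_i\rangle=t^2$ for each $i$. Since $\mu\in M$,
$$\|w-\mu\|^2\ge\|w\|^2-2t\|\mu\|+\|\mu\|^2\ge\|w\|^2-t^2=\|w-m_i\|^2.$$
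Equivalently,
$$2\langle w-\mu,m_i-\mu\rangle\ge\|m_i-\mu\|^2.\tag{13}$$
Averaging (13) and applying Jensen's inequality gives $2\langle w-\mu,n-\mu\rangle\ge\|n-\mu\|^2$. Expanding $\bar y-\mu=(1-b)(n-\mu)+b(w-\mu)$, we obtain
$$\|\bar y-\mu\|^2\ge(1-b)\|n-\mu\|^2+b^2\|w-\mu\|^2.\tag{14}$$

Suppose selection fails. Then $n\in Y_{\rm FS}$, so $\|n-\mu\|^2\ge2\gamma_{\rm LS}$. Because the complement of $Y_{\rm FS}$ is convex, some $m_i$ lies in $M\cap Y_{\rm FS}$. For this $i$, (13) gives $\|w-\mu\|^2\ge\|m_i-\mu\|^2/4\ge\gamma^*/2$. The claim now follows from (14) and (3).

The case $b=0$ is immediate from (3). For $b=1$, a nearest point $m$ of $M$ satisfies $\|m-\mu\|\le2\|\bar y-\mu\|$, and (3) applies again.

*Part (b).* The hypothesis is equivalent to $\sqrt{A+B}+\sqrt B>1$. Choose $\varepsilon>0$ such that $\sqrt{A+B}+\sqrt B>1+\varepsilon$. For large $L$, let
$$\mu=f_1=(L+1,\,L-1),\qquad\mu'=f_2=(L-\varepsilon,\,L+\varepsilon).$$
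The coordinates $\big(\frac{y_1+y_2}2,\frac{y_1-y_2}2\big)$ are orthonormal under equal allocation. In them, $\mu=(L,1)$ and $\mu'=(L,-\varepsilon)$. Hence $\gamma^*(\mu)\ge\gamma_{\rm LS}(\mu)=1/2$ and $\gamma_{\rm LS}(\mu')>0$.

The points of $M$ at which system 2 is not the unique best lie on the line $\mathbb Rf_1$ or on the ray $\{tf_2:t\le0\}$. The distances from $\mu'$ to these sets are $(1+\varepsilon)L/\sqrt{L^2+1}$ and $\|\mu'\|$. Both exceed $1$ for large $L$, so $\gamma^*(\mu')\ge1/2$.

Suppose a policy had the stated guarantee. Apply Lemma 1(b) to the event that system 1 is not selected, with $r=\sqrt{A+B}$ and $r'=\sqrt{2A\gamma_{\rm LS}(\mu')+B}>0$. This gives
$$\sqrt{A+B}+\sqrt B\le\|\mu-\mu'\|_\infty=1+\varepsilon,$$
a contradiction.

For general $s$ and equal allocation, append $s-1$ systems, each with its own indicator feature and with mean $-L$ in both instances. For large $L$, every point of $M$ at bounded distance from $\mu$ or $\mu'$ must use all the new features, and hence at most one of $f_1,f_2$. The bounds on the benchmarks are multiplied by $2/K$, and $\|\mu-\mu'\|_\alpha^2=(2/K)(1+\varepsilon)^2$. The static case of Lemma 1(b) gives the same contradiction. ∎

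### A.7 Proof of Theorem 3

Let $M_0=\mathbf X^\top\Theta$ and $H=\sup_{m\in M_0}\|m\|_\infty$. Define $g(m)=\min\{\gamma(m),1/\varepsilon\}$ if $m$ has a unique best system, and $g(m)=0$ otherwise. Put $C=\sqrt{2K/\varepsilon}$, and choose $\eta>0$ with
$$\eta(C+1+2H^2)+\eta^2/2\le\varepsilon.$$
The graph of $g$ is bounded. So there is a finite set $F\subset M_0$ such that each $\mu\in M_0$ has some $\tilde\mu\in F$ with $\|\tilde\mu-\mu\|_\infty\le\eta$ and $|g(\tilde\mu)-g(\mu)|\le\eta$. Define
$$R_\alpha(\theta)=\min_p\Big\{\eta\sum_{m\in F}p_m\big(\tfrac12\|m\|_\alpha^2-g(m)\big):\ \eta\sum_{m\in F}p_mm=\mathbf X^\top\theta\Big\},$$
where $p$ ranges over probability vectors on $F$ and $\min\emptyset=\infty$. This function is convex.

All norms below use $\alpha_T$. Expanding the square shows that the fit is $\eta\sum_mp_mm$, where $p$ minimizes
$$\sum_mp_m\big(\tfrac12\|\bar y-m\|^2-g(m)\big)+\frac\eta2\Big\|\sum_mp_mm\Big\|^2.$$
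By the first-order conditions, every $m$ with $p_m>0$ satisfies
$$\tfrac12\|\bar y-m\|^2-g(m)\le\tfrac12\|\bar y-\tilde\mu\|^2-g(\tilde\mu)+2\eta H^2.\tag{15}$$
If the new selection fails under $\mu$, then at least one such $m$ lies in $Y_{\rm FS}$.

Let $G=\{\|\bar y-\mu\|\le C\}$. A union bound over the systems and their possible sample sizes gives $\mathsf P_\mu(G^c)\le2KTe^{-T/\varepsilon}$. On $G$, inequality (15) and the choice of $\eta$ imply
$$\log\frac{d\mathsf P_m}{d\mathsf P_\mu}=\frac T2\big(\|\bar y-\mu\|^2-\|\bar y-m\|^2\big)\ge T\big(g(\mu)-g(m)-\varepsilon\big).\tag{16}$$

Let $E$ be the event that the original policy selects $k^*$. Then $\mathsf P_\mu(E^c)\le e^{-Tg(\mu)+o(T)}$. For $m\in F\cap Y_{\rm FS}$, we also have $\mathsf P_m(E)\le e^{-Tg(m)+o(T)}$, because either $E$ is a false selection under $m$ or $g(m)=0$. Changing measure on the event (16), the new policy fails with probability at most
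$$\mathsf P_\mu(G^c)+\mathsf P_\mu(E^c)+\sum_{m\in F\cap Y_{\rm FS}}e^{-T(g(\mu)-g(m)-\varepsilon)}\,\mathsf P_m(E)\le e^{-T(g(\mu)-\varepsilon)+o(T)}.\qquad∎$$
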